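# Online Federated Learning amidst Staggered Concept Drift: The Optimal Speedup Is √N

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated Learning (FL) is expected to give a linear speedup: $N$ clients should learn like one client with $N$ times the data. We determine how much of this survives when the clients' distributions change abruptly at different, unknown times. Suppose each client receives $D\gtrsim\log T$ samples in each of $T$ rounds and changes at most $S\ge2$ times. For convex Lipschitz losses in any dimension, the minimax *dynamic regret* of the global model is
$$\Theta\big(S+\sqrt{ST/D}\;N^{-1/4}\big).$$
Thus $N$ clients are worth $\sqrt N$. The lower bound holds even if all raw data is centralized. The upper bound is attained by a polynomial-time federated algorithm that does not know $S$. For unequal clients, the individual tracking costs combine in the $\ell_{4/3}$ norm, up to one logarithm. For every classifier class of VC dimension $d$, we find the minimax rate up to logarithms: the speedup is linear until $N=d$ and grows as $\sqrt{dN}$ afterwards.

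## I. Introduction

Federated Learning trains one model on data spread over many devices [2]. In deployment, the distribution at each device changes over time, which is called *concept drift*. Devices rarely drift together, since a trend or a sensor fault reaches different clients at different times. Jothimurugesan et al. [3] studied such *staggered* drift experimentally.

Ganguly and Aggarwal [1] gave a dynamic regret bound of $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$ for FL under drift. Here $L$ counts the changes of the global objective and $\Delta$ is their total size. This bound does not involve $N$, so it leaves a basic question open: **how much does a drifting network gain from its size?**

Treating the pooled data as one stream does not settle this. The single-stream rates have leading terms $\sqrt{LT/(ND)}$ and $\Delta^{1/3}T^{2/3}(ND)^{-1/3}$. Under staggered drift, $L$ can be $NS$ and $\Delta$ can be $S$. For $T\ge SN^2/D$, the better of the two rates is then $\sqrt{ST/D}$, which shows no gain. In contrast, if change times are announced, the full speedup $\tilde O(S+\sqrt{ST/(ND)})$ is attainable (Remark 1).

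The truth is the geometric mean of these two rates. To see why, take $N=10^4$ clients, and let a trend shift the means of $100$ of them by a fraction of one local standard error. No client can reliably notice this. The pooled mean moves by the same fraction of one pooled standard error, so the server cannot either. The trend costs as much regret as an undetectable change of the whole network, but it uses the change budgets of only 1% of the clients.

The main work is to show that nothing worse can happen. Our contributions are as follows.

1. We give a multi-scale framework in which each client tests its own history *along the optimizer's query path*. It needs no smoothness, no uniform convergence and no knowledge of the drift (Theorem 1).
2. We prove a lower bound that matches up to a universal constant for balanced networks. For unequal weights, data rates and change budgets, it matches up to one logarithm (Theorem 2).
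3. We determine the rate for every VC class, and find a transition at $N=d$ (Theorem 3).

**Table I.** Leading terms of the dynamic regret in a balanced network.

| Reference | Drift | Losses | Regret |
|---|---|---|---|
| [1] | global, empirical | convex | $\tilde O(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$ |
| Single-stream rates [4]–[6], pooled | staggered | convex | $\tilde O(\min\{\sqrt{ST/D},S^{1/3}T^{2/3}(ND)^{-1/3}\})$ |
| [7] | gradual, speed $\gamma$ | smooth convex | $\Theta(T\gamma^{1/3}(ND)^{-1/3})$ |
| **This work** | staggered | convex | $\Theta(\sqrt{ST/D}\,N^{-1/4})$ |
| **This work** | staggered | VC dimension $d$ | $\tilde\Theta(\sqrt{ST/D}\max\{(d/N)^{1/2},(d/N)^{1/4}\})$ |

Section II discusses earlier work and Section III states the problem. Section IV describes the algorithms, and Section V presents the results. Proofs are in the appendices.

## II. Related Work on Learning in Dynamic Environments

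For one stream, optimal dynamic regret is well understood [4], [5], and [9] studies tracking a mean with multiple change points. The methods of [6] and [8] select a look-back window in the spirit of Lepski [10]. They rely on uniform convergence, which has no dimension-free form for convex Lipschitz losses [11].

In the federated setting, Patel et al. [12] show that with gradient feedback, collaboration does not improve static regret against an adaptive adversary. Sahu et al. [13] obtain a speedup for static regret when temporal variation is mild.

The closest work is by Dorn et al. [7]. They track the same population objective as we do, for smooth losses whose gradients drift at a bounded speed at each client. Fixed client-specific windows are nearly optimal in their model, and linear speedup survives. Like them, we restart an accelerated solver on stored samples, and we group clients by time scale in the lower bound. Abrupt changes, however, call for data-dependent windows and lead to a different dependence on $N$.

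Several other ingredients have known origins. The number $\sqrt N$ is the critical sparsity for estimating the sum of a sparse Gaussian vector; see Collier, Comminges and Tsybakov [14]. Our lower bound combines the mixture argument used there with Assouad's method. Reusing a holdout set until a threshold is first crossed is familiar from adaptive data analysis [15]. The base optimizer is a variant of Lan's method [16], and the master algorithm is Prod [17].

## III. Problem Formulation

There are $N$ clients, a server and a known horizon $T\ge2$. In round $t$ the server deploys a model $x^{(t)}\in\mathcal X$. Client $n$ then receives $D_n$ samples from a distribution $P_n^{(t)}$. All samples are independent, and the distributions are fixed in advance. Different clients may have unrelated distributions. Clients may store data and exchange several messages with the server between rounds.

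For a loss $f(x;\xi)\in[0,1]$ and weights $p_n>0$ summing to one, define
$$F_n^{(t)}(x)=\mathbb E_{\xi\sim P_n^{(t)}}f(x;\xi),\qquad F^{(t)}=\sum_np_nF_n^{(t)}.$$
The expected dynamic regret is
$$R=\mathbb E\sum_{t=1}^T\Big[F^{(t)}(x^{(t)})-\inf_{\mathcal X}F^{(t)}\Big].$$
We use population losses, rather than the empirical losses of [1], so that sampling noise does not count as drift.

Write $v_n=p_n^2/D_n$ and $V=\sum_nv_n$. The network is *balanced* if $p_n=1/N$ and $D_n=D$ for all $n$. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

**Assumption 1 (Convex Lipschitz loss).** $\mathcal X$ is a compact convex subset of a Euclidean space, with diameter at most 1. Each $f(\cdot;\xi)$ is convex, with a measurable subgradient satisfying $\|\nabla f(x;\xi)\|\le1$. We write $\nabla F_n^{(t)}$ and $\nabla F^{(t)}$ for the corresponding expected subgradients.

**Assumption 2 (Batch size).** $D_n\ge6\ln T+2$ for all $n$.

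The lower bounds do not need Assumption 2. Theorem 1 removes it at a logarithmic cost in an additive term. Theorem 3 needs neither assumption.

**Definition 1 (Staggered drift).** An environment has *profile* $(S_1,\dots,S_N)$, where $0\le S_n\le T-1$, if for each $n$ we have $P_n^{(t)}\ne P_n^{(t-1)}$ in at most $S_n$ rounds. We put $\bar S=\sum_np_nS_n$. The times, sizes and spacing of the changes are arbitrary.

**Definition 2 (Minimax regret).** For a given $(\mathcal X,f)$, the minimax regret is the infimum over learners of the supremum of $R$ over environments with the given profile. Learners may randomize, know the profile and see all past raw data. We write $\mathfrak R$ for the supremum of this quantity over all $(\mathcal X,f)$ satisfying Assumption 1.

Our framework wraps a deterministic *base algorithm* for a fixed objective $F$. This algorithm issues queries $y_1,\dots,y_J\in\mathcal X$, receives replies $(g_j,\sigma_j)$, and outputs $\hat x$.

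**Requirement 1 (Base algorithm under inexact gradients).** Let $(\mathcal G_j)$ be a filtration such that $\sigma_j$ and all earlier replies are $\mathcal G_j$-measurable. Suppose that $0<\sigma_1\le\dots\le\sigma_J$ are bounded and that
$$g_j=\nabla F(y_j)+e_j+\zeta_j,\qquad \mathbb E[\zeta_j\mid\mathcal G_j]=0,\qquad \mathbb E[\|\zeta_j\|^2\mid\mathcal G_j]\le J\sigma_j^2,$$
where the errors $e_j$ are arbitrary. We require that, for a known function $\rho(J)\to0$,
$$\mathbb EF(\hat x)-\min F\le\rho(J)+2\,\mathbb E\sigma_J+\frac2J\sum_{j=1}^J\mathbb E\|e_j\|.\tag{1}$$

## IV. Algorithmic Framework

The framework has two parameters: an accuracy $\varepsilon>0$ and a positive probability vector $q$. The default is $q_n=1/N$. Let $J$ be the least positive integer with $\rho(J)\le\varepsilon$. Let the *cap* $K_n$ be the least integer $K\ge0$ with
$$v_n2^{-K}\le\varepsilon^2q_n.\tag{2}$$

Each client splits every batch into a first test part, a second test part and a training part, each of size $b_n=\lfloor D_n/3\rfloor$. Assumption 2 gives $b_n\ge2\ln T$ and $b_n\ge D_n/4$.

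At round $t\ge2$, the past is divided into disjoint *shells*
$$W_k=\{t-2^{k+1}+1,\dots,t-2^k\},\qquad 0\le k\le\bar K_n:=\min\{K_n,\lfloor\log_2t\rfloor-1\}.$$
For $1\le k\le\bar K_n$, let $\hat U_{n,k}(y)$ be the mean subgradient at $y$ over the first test parts of $W_k$, minus the mean over the second test parts of $W_{k-1}$. Set
$$\theta_{n,k}=5\sqrt{\frac{K_n-k+1}{b_n2^k}}.$$

> **Algorithm 1: Reply of client $n$ to query $y_j$**
> 1. Say that test $k$ has *fired* if $\frac1J\sum_{i\le j}\|\hat U_{n,k}(y_i)\|^2>\theta_{n,k}^2$.
> 2. Let $k_n(j)$ be the largest $k\le\bar K_n$ such that none of tests $1,\dots,k$ has fired.
> 3. For each round $s\in W_{k_n(j)}$, draw an independent $M_{n,s,j}\sim\mathrm{Poisson}(b_n/(8J))$. Take the next $M_{n,s,j}$ unused training samples of round $s$, or as many as remain.
> 4. Send $k_n(j)$ and $g_{n,j}=\dfrac{8J}{b_n2^{k_n(j)}}\sum_{\xi\text{ taken}}\nabla f(y_j;\xi)$.

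The server passes
$$g_j=\sum_np_ng_{n,j},\qquad \sigma_j=\Big(\sum_n\frac{8p_n^2}{b_n2^{k_n(j)}}\Big)^{1/2}$$
to the base algorithm. A *solve* is one run of $J$ queries. Every solve starts afresh, with all samples marked unused. Within a solve, $k_n(j)$ can only decrease, so $\sigma_j$ can only increase.

> **Algorithm 2: Tracker$(\varepsilon,h)$**
> 1. Draw a uniformly random residue class modulo the integer $h\ge1$.
> 2. Run a solve at each round $t\ge2$ in this class.
> 3. Deploy the latest output, or an arbitrary model before the first solve.

Let $R_0=\max\{2,\sqrt{VT}\}$. The master algorithm runs the experts Tracker$(2^iR_0/T,1)$ for $i=0,\dots,\lceil\log_2T\rceil$. Its initial weights $w_i$ are proportional to $2^{-i}$ and sum to one.

> **Algorithm 3: Master, in each round**
> 1. Receive the experts' models $x_i$, and deploy $x_i$ with probability $w_i$.
> 2. Collect $\hat\ell_i=\sum_n\frac{p_n}{D_n}\sum_\xi f(x_i;\xi)$ over the new batches.
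> 3. Set $r_i=\sum_lw_l\hat\ell_l-\hat\ell_i$, and update $w_i\leftarrow w_i(1+r_i/R_0)$.

**Intuition behind the tests.** Large changes are caught locally. Small changes are not caught, but the cap limits how long they matter. The optimizer sees the objective only at its queries, so it suffices to compare shells at those points. This is what removes the dimension.

The target accuracy is $\sqrt N$ times smaller than one client's noise, so even a slight selection bias would be harmful. Here the shell is chosen before the training samples are read. A false alarm therefore adds variance but no selection bias.

## V. Main Results

Sections V-A to V-C prove the upper bound under Assumptions 1 and 2. Section V-D gives the lower bound, and Section V-E treats classification.

### A. Base algorithm guarantee

Suppose that each objective $F=F^{(t)}$ satisfies
$$F(x)\le F(y)+\langle\nabla F(y),x-y\rangle+\tfrac\beta2\|x-y\|^2+\nu\|x-y\|.\tag{3}$$
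Assumption 1 always gives (3) with $(\beta,\nu)=(0,2)$. For $\beta$-smooth objectives we may take $\nu=0$.

Let $A_j=j(j+1)/2$ and $H_j=2\beta+J^{3/2}(\nu+\sqrt J\sigma_j)$. Starting from a fixed $\bar x_0=z_0\in\mathcal X$, iterate
$$y_j=\frac{A_{j-1}\bar x_{j-1}+jz_{j-1}}{A_j},\quad z_j=\Pi_{\mathcal X}\Big(z_{j-1}-\frac{jg_j}{H_j}\Big),\quad \bar x_j=\frac{A_{j-1}\bar x_{j-1}+jz_j}{A_j}.$$

**Lemma 1.** The output $\bar x_J$ satisfies Requirement 1 with $\rho(J)=2\beta/J^2+2\nu/\sqrt J$.

*Proof.* See Appendix A.

With this base algorithm, Algorithm 3 uses polynomially many loss evaluations, subgradients and projections.

### B. Multi-scale test analysis

Fix a solve at round $t$. Put $G_{n,k}=2^{-k}\sum_{s\in W_k}\nabla F_n^{(s)}$ and $U_{n,k}=G_{n,k}-G_{n,k-1}$. Let $j_{n,k}$ be the first query at which test $k$ of client $n$ has fired, or $J+1$ if it never fires.

**Lemma 2 (Validity under adaptive queries).** There is a random variable $Z_{n,k}\ge0$ such that
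$$\frac1J\sum_{j\le\min\{j_{n,k},J\}}\|\hat U_{n,k}(y_j)-U_{n,k}(y_j)\|^2\le Z_{n,k}^2,$$
with $\mathbb EZ_{n,k}\le\theta_{n,k}$ and $\Pr(Z_{n,k}>\theta_{n,k})\le4^{-(K_n-k+1)}$.

Let $\kappa_n$ be the largest $k\le\bar K_n$ such that $P_n^{(s)}$ is constant on $W_0\cup\dots\cup W_k$. Define
$$B_t=\sum_np_n\sum_{k=\kappa_n+1}^{\bar K_n}\theta_{n,k}.$$

**Lemma 3 (Error of one solve).** The output $\hat x$ satisfies
$$\mathbb EF^{(t-1)}(\hat x)-\min F^{(t-1)}\le17\varepsilon+32\sqrt{V/t}+8B_t+2/T.$$

*Proofs.* See Appendix B.

**Interpretation of Lemmas 2 and 3.** A client that changed $a$ rounds ago contributes about $p_n/\sqrt{D_na}$ to the error, however large its change was. These contributions add linearly. The noise of all other clients adds in squares and stays below a multiple of $\varepsilon+\sqrt{V/t}$.

### C. Dynamic regret analysis

Put $\Gamma_q=\sum_nv_nS_n/\sqrt{q_n}$.

**Lemma 4.** Tracker$(\varepsilon,h)$ has regret $\lesssim h(1+\bar S)+\sqrt{VT}+\varepsilon T+\Gamma_q/\varepsilon$.

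**Lemma 5.** For any loss in $[0,1]$, and any experts with regrets $R^{[i]}$ and initial weights $w_i$, Algorithm 3 satisfies $R\le3R^{[i]}+2R_0(1+\ln(1/w_i))$ for every $i$.

**Theorem 1 (Dynamic regret of the master).** For every profile, and without knowing it, Algorithm 3 achieves
$$R\lesssim1+\bar S+\sqrt{VT}+\sqrt{T\Gamma_q}.$$
In a balanced network with the default $q$, this reads
$$R\lesssim1+\bar S+\sqrt{\frac T{ND}}+\sqrt{\frac{\bar ST}{D\sqrt N}}.$$
Without Assumption 2, a version that merges rounds achieves the same bounds with $1+\bar S$ multiplied by $\ln^2T$.

**Corollary 1 (Communication).** Suppose the network is balanced, the objectives are $\beta$-smooth with $\beta\ge1$, and a bound $\bar S\le S$ with $1\le S\le T$ is known. Then Algorithm 2 attains regret $\lesssim S+\sqrt{ST/D}\,N^{-1/4}$ with $O(\sqrt\beta\,S^{1/4}(TD)^{3/4}N^{3/8})$ expected synchronizations. Each one exchanges one model, one gradient and one integer per client.

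*Proofs.* See Appendix C, and Appendix D for small batches.

### D. Lower bound and minimax regret

The hard instances use samples $(i,y)\in\{1,\dots,d\}\times\{\pm1\}$, models $z\in[-1,1]^d$ and the loss $(1-yz_i)/2$. For $d=1$, the substitution $x=z/2$ gives a linear loss satisfying Assumption 1. For general $d$, this is classification on $d$ shattered points.

**Lemma 6 (Hard instances).** Suppose no $S_n$ equals 1, and let $\tau\in\{1,\dots,T\}$. The minimax regret of this problem is at least each of the following.

- **(a)** $\frac T{128}\sum_n\pi_n\sqrt{v_n/\tau}$, whenever $0\le\pi_n\le\min\{\frac12,\frac{S_n\tau}{8T}\}$ and $\sum_n\pi_n^2\le d$.
- **(b)** $\frac T8\sum_np_n\delta_n$, whenever $0\le\delta_n\le\frac12$, $\tau\sum_nD_n\delta_n^2\le\frac d{16}$ and $\lfloor T/\tau\rfloor\le1+\min_nS_n$.
- **(c)** $\frac12\max\{1,\bar S\}$.

Let $\phi_n=p_n\sqrt{S_nT/D_n}$, the weighted cost of tracking client $n$ alone.

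**Theorem 2 (Minimax regret).** Under Assumption 2, for every profile in which no $S_n$ equals 1,
$$1+\bar S+\sqrt{VT}+\frac{\|\phi\|_{4/3}}{\log_2T}\;\lesssim\;\mathfrak R\;\lesssim\;1+\bar S+\sqrt{VT}+\|\phi\|_{4/3}.$$
In a balanced network with $S_n=S\ge2$ for all $n$,
$$\boxed{\;\mathfrak R\asymp S+\sqrt{ST/D}\;N^{-1/4}\;}$$
and Algorithm 3 attains this rate without knowing $S$.

*Proofs.* See Appendix E.

**Remark 1 (Announced changes).** If client $n$ is told its change times, it can drop the cap and use $k_n(j)=\kappa_n$. Then $2^{-\kappa_n}\le4/a_n$, where $a_n$ is the number of rounds observed in its latest stationary segment. By (1) and Step 1 of the proof of Lemma 3, a solve has error $\lesssim\rho(J)+1/T+(\sum_nv_n/a_n)^{1/2}$. Since $\sum_t1/a_n\le(1+S_n)\ln(eT)$, Cauchy–Schwarz gives $R=\tilde O(1+\bar S+\sqrt{VT}+\|\phi\|_2)$ for large $J$.

**Interpretation of Theorem 2.** Not knowing the change times replaces $\|\phi\|_2$ by $\|\phi\|_{4/3}$. In a balanced network, the regret is that of a single client with $\sqrt N D$ samples per round. No amount of communication or computation restores linear speedup, even for one-dimensional linear losses.

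### E. Classification

**Theorem 3 (VC classes).** Let $\mathcal X$ be any countable class of binary classifiers with VC dimension $1\le d<\infty$, and let $f$ be the zero-one loss. In a balanced network with any $D\ge1$ and $S_n=S\ge2$, the minimax regret is
$$\tilde\Theta\Big(\min\Big\{T,\;S+\sqrt{\frac{ST}D}\,\max\Big\{\Big(\frac dN\Big)^{1/2},\Big(\frac dN\Big)^{1/4}\Big\}\Big\}\Big).$$
The hidden factors are polylogarithmic in $NDT$. The upper bound does not require knowledge of $S$.

*Proof.* See Appendix F. Countability is assumed only for measurability.

**Interpretation of Theorem 3.** The effective number of clients is $\min\{N,\sqrt{dN}\}$. A rich model class can thus use the whole network, while a simple one cannot. The upper bound chooses a separate window for each client *and each classifier*. It is a statistical result, with no claim of computational efficiency.

## VI. Conclusions

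Under staggered concept drift, the optimal speedup of FL is $\sqrt N$ for convex Lipschitz losses and $\min\{N,\sqrt{dN}\}$ for VC classes. For convex losses, it is achieved by local tests along the optimization path, together with a memory cap tuned by the server.

Three questions remain open. The logarithmic gap for unequal clients may be removable. The $\ell_{4/3}$ bound uses the proportions of the $S_n$ to choose $q$, and we do not know whether this knowledge is necessary. Finally, the communication cost in Corollary 1 is sublinear in $T$, but we have not shown it to be optimal.

## Appendix A. Base Algorithm: Proof of Lemma 1

Let $u$ minimize $F$. Put $E_j=A_j(F(\bar x_j)-F(u))$, $s_j=\|z_j-z_{j-1}\|$ and $c_j=\nu+\sqrt J\sigma_j$. We have $\|\bar x_j-y_j\|=js_j/A_j$ and $j^2\le2A_j$. Hence (3) and convexity give
$$E_j-E_{j-1}\le j\langle\nabla F(y_j),z_j-u\rangle+\beta s_j^2+j\nu s_j.$$
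The projection step gives
$$j\langle g_j,z_j-u\rangle\le\tfrac{H_j}2\big(\|z_{j-1}-u\|^2-\|z_j-u\|^2-s_j^2\big).$$
Substituting $\nabla F(y_j)=g_j-e_j-\zeta_j$, we obtain
$$\begin{aligned}E_j-E_{j-1}\le{}&\tfrac{H_j}2\big(\|z_{j-1}-u\|^2-\|z_j-u\|^2\big)+J\|e_j\|-j\langle\zeta_j,z_{j-1}-u\rangle\\&+\Big[J(\nu+\|\zeta_j\|)s_j-\tfrac12J^{3/2}c_js_j^2\Big].\end{aligned}$$

The bracket is at most $\sqrt J(\nu+\|\zeta_j\|)^2/(2c_j)$. By Minkowski's inequality, its conditional mean is at most $\sqrt Jc_j/2$. The inner product has mean zero. The first terms sum to at most $H_J/2$, because $H_j$ is nondecreasing and the diameter is at most 1. Thus
$$\mathbb EE_J\le\beta+J^{3/2}\mathbb Ec_J+J\sum_j\mathbb E\|e_j\|.$$
Dividing by $A_J\ge J^2/2$ proves the lemma. ∎

## Appendix B. Test Analysis: Proofs of Lemmas 2 and 3

Draw all the variables $M_{n,s,j}$ in advance, including those that are never used.

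### Proof of Lemma 2

Rerun the solve with the same data and the same Poisson variables, but with test $k$ of client $n$ disabled. Call the resulting queries $\tilde y_1,\dots,\tilde y_J$.

The samples defining $\hat U_{n,k}$ are used by no other test and by no training step. Hence the sequence $(\tilde y_j)$ is independent of them. By induction, the two runs give the same replies to all queries $j<j_{n,k}$. Therefore $y_j=\tilde y_j$ for $j\le\min\{j_{n,k},J\}$, and the first claim holds with
$$Z_{n,k}=\Big(\frac1J\sum_{j=1}^J\|\hat U_{n,k}(\tilde y_j)-U_{n,k}(\tilde y_j)\|^2\Big)^{1/2}.$$

Condition on $(\tilde y_j)$, and put $m=b_n2^k$. The two means in $\hat U_{n,k}$ use $m$ and $m/2$ independent samples, so $\mathbb EZ_{n,k}^2\le3/m$. This gives the bound on the mean.

Replacing one sample changes $Z_{n,k}$ by at most $2/m$ or $4/m$, respectively. The squares of these bounds sum to $12/m$. McDiarmid's inequality gives
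$$\Pr\big(Z_{n,k}>\sqrt{3/m}+u\big)\le e^{-mu^2/6}.$$
Take $u=3\sqrt{(K_n-k+1)/m}$, and use $e^{3/2}>4$. ∎

### Proof of Lemma 3

*Step 1: ideal replies.* Extend every training part to an infinite independent sequence with the same law. Along the actual run, let $\tilde g_{n,j}$ be the reply obtained by filling every request from these sequences.

Let $\mathcal G_j$ be generated by all test parts, together with the Poisson variables and requested samples of queries before $j$. Then $y_j$, $k_n(j)$ and $\sigma_j$ are $\mathcal G_j$-measurable. Samples not yet requested remain independent, with their original laws.

Given $\mathcal G_j$, the $\tilde g_{n,j}$ are therefore independent compound Poisson vectors. Their means are $G_{n,k_n(j)}(y_j)$, and their total variances are at most $8J/(b_n2^{k_n(j)})$. So the hypotheses of Requirement 1 hold for $F=F^{(t-1)}$, with
$$\zeta_j=\sum_np_n\big[\tilde g_{n,j}-G_{n,k_n(j)}(y_j)\big],$$
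$$e_j=\sum_np_n\big[g_{n,j}-\tilde g_{n,j}\big]+\sum_np_n\big[G_{n,k_n(j)}-\nabla F_n^{(t-1)}\big](y_j).$$

The total request from round $s$ is at most $M=\sum_jM_{n,s,j}\sim\mathrm{Poisson}(b_n/8)$. The Poisson tail bound gives
$$\mathbb E(M-b_n)_+\le\tfrac{b_n}8\Pr(M\ge b_n)\le\tfrac{b_n}8(e/8)^{b_n}\le\tfrac{b_n}8T^{-2}.$$
Summing over rounds and shells,
$$\frac1J\sum_j\mathbb E\|g_{n,j}-\tilde g_{n,j}\|\le(\bar K_n+1)T^{-2}\le\frac1T.$$

*Step 2: bias.* For $k\le\kappa_n$ we have $G_{n,k}=\nabla F_n^{(t-1)}$. Also, $k\le k_n(j)$ implies $j<j_{n,k}$. Telescoping gives
$$\big\|\big[G_{n,k_n(j)}-\nabla F_n^{(t-1)}\big](y_j)\big\|\le\sum_{k=\kappa_n+1}^{\bar K_n}\mathbf 1[j<j_{n,k}]\,\|U_{n,k}(y_j)\|.$$
Test $k$ has not fired before $j_{n,k}$. Hence Cauchy–Schwarz and Lemma 2 give
$$\frac1J\sum_{j<j_{n,k}}\|U_{n,k}(y_j)\|\le\theta_{n,k}+Z_{n,k}.$$
Together with Step 1, this yields $\frac1J\sum_j\mathbb E\|e_j\|\le2B_t+1/T$.

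*Step 3: variance.* For $1\le k\le\kappa_n$ we have $U_{n,k}=0$, so test $k$ fires only if $Z_{n,k}>\theta_{n,k}$. Thus
$$\mathbb E\,2^{-k_n(J)}\le2^{-\kappa_n}+\sum_{k=1}^{\kappa_n}2^{1-k}4^{-(K_n-k+1)}\le2^{-\kappa_n}+2^{-K_n}\le2^{1-\kappa_n}.$$
It follows that $\mathbb E\sigma_J^2\le\sum_n16p_n^2/(b_n2^{\kappa_n})$. We bound the $n$th term in three cases.

- If $\kappa_n=K_n$, it is at most $64\varepsilon^2q_n$, by (2).
- If $\kappa_n=\lfloor\log_2t\rfloor-1$, it is at most $256v_n/t$.
- If $\kappa_n<\bar K_n$, it is at most $4p_n^2\theta_{n,\kappa_n+1}^2$.

Hence $\mathbb E\sigma_J\le8\varepsilon+16\sqrt{V/t}+2B_t$. Substituting into (1) proves the lemma. ∎

## Appendix C. Dynamic Regret: Proofs of Lemmas 4 and 5, Theorem 1 and Corollary 1

### Proof of Lemma 4

The term $\theta_{n,k}$ appears in $B_t$ only if client $n$ changed within the preceding $2^{k+1}-1$ rounds. This happens for at most $2^{k+1}S_n$ values of $t$. If $K_n\ge1$, minimality in (2) gives $2^{K_n}<2v_n/(\varepsilon^2q_n)$. Therefore
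$$\sum_tB_t\le\sum_n\frac{10p_nS_n}{\sqrt{b_n}}\sum_{k=1}^{K_n}2^{k/2}\sqrt{K_n-k+1}\lesssim\sum_{n:K_n\ge1}S_n\sqrt{v_n2^{K_n}}\lesssim\frac{\Gamma_q}\varepsilon.$$

The rounds before the first solve cost at most $h$. A change of client $n$ alters the excess risk of any model by at most $2p_n$, and it is charged in at most $h$ rounds before the next solve. Each $t\ge2$ is a solve time with probability $1/h$, and its output is used for at most $h$ rounds. So the regret is at most $h+2h\bar S$ plus the sum over $t$ of the bound in Lemma 3. ∎

### Proof of Lemma 5

We have $|r_i|\le1$ and $\sum_iw_ir_i=0$, so the weights remain a probability vector. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, and the final weight is at most 1,
$$\sum_tr_i\le R_0\ln(1/w_i)+\frac1{R_0}\sum_tr_i^2,$$
where $w_i$ is the initial weight.

In a given round, let $\mathcal E_i\in[0,1]$ be the excess risk of expert $i$, and let $\mathcal E$ be the weighted average of these. Given the past, $r_i$ has mean $\mathcal E-\mathcal E_i$ and variance at most $V$. Its second moment is thus at most $\mathcal E+\mathcal E_i+V$. Taking expectations,
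$$R-R^{[i]}\le R_0\ln(1/w_i)+(R+R^{[i]}+VT)/R_0.$$
Rearrange, using $R_0\ge2$ and $VT\le R_0^2$. ∎

### Proof of Theorem 1 under Assumption 2

Let $R^*=R_0+\sqrt{T\Gamma_q}$. If $R^*\ge T$, the bound is trivial. Otherwise choose the expert $i$ with $2^iR_0\le R^*<2^{i+1}R_0$. Its accuracy satisfies $\varepsilon T\le R^*$ and $\Gamma_q/\varepsilon\le2R^*$. Its initial weight is at least $2^{-i-1}$, so the additive term in Lemma 5 is at most $2(i+2)R_0\le4R^*$. Lemma 4 completes the proof.

In the balanced case with the default $q$, we have $V=1/(ND)$ and $\Gamma_q=\bar S/(D\sqrt N)$. ∎

### Proof of Corollary 1

Take $\varepsilon=\sqrt{S/(TD)}\,N^{-1/4}$ and $h=\lceil\varepsilon T/S\rceil$ in Lemma 4. The expected number of solves is at most $T/h\le S/\varepsilon$. Each solve has $J=\lceil\sqrt{2\beta/\varepsilon}\,\rceil$ queries. ∎

## Appendix D. Extension of Theorem 1 to Small Batches

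Let $r=\lceil6\ln T+2\rceil$. We may assume $T\ge2r$. Merge rounds into groups of $r$, and ignore an incomplete last group at cost at most $r$. Run Algorithm 3 on the groups, with $\sigma_j^2$ doubled.

Attach to each group the distributions of its first round, and define $F$, $G_{n,k}$ and $U_{n,k}$ from these. Call a group *mixed* for client $n$ if that client changes inside it. Let $c_{n,k}$ be the fraction of mixed groups in $W_k$. Let $\kappa_n$ be the largest $k\le\bar K_n$ for which all of the client's samples in $W_0\cup\dots\cup W_k$ have one law, or 0 if there is no such $k$.

Appendix B changes in three places.

1. Lemma 2 uses only independence, so it holds with the pointwise mean of $\hat U_{n,k}$ in place of $U_{n,k}$. The two differ by at most $2c_{n,k}+2c_{n,k-1}$, and both vanish for $1\le k\le\kappa_n$.
2. The conditional mean of an ideal reply from shell $k$ is within $2c_{n,k}$ of $G_{n,k}(y_j)$. Here mixed training parts may be extended with any law.
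3. The variance bound at most doubles. Indeed, a sum of $M$ independent vectors of norm at most 1, with $M$ independent of them, has total variance at most $\mathbb EM+\operatorname{Var}M$.

So Lemma 3 holds up to constants, with the extra term $\sum_np_n\sum_kc_{n,k}$. A mixed group lies in $W_k$ for at most $2^k$ solves and contributes $2^{-k}$ each time. The extra terms therefore total $O(\bar S\ln T)$. The count in Lemma 4 is unchanged.

Lemma 5 holds for the objective averaged over a group. Passing between this objective, the attached objective and those of the individual rounds changes an excess risk by at most $2p_n$ for each mixed client.

Finally, multiply the regret over groups by $r$. The horizon, $V$ and $\Gamma_q$ were each divided by $r$, so
$$R\lesssim(1+\bar S)\ln^2T+\sqrt{VT}+\sqrt{T\Gamma_q}.\qquad∎$$

## Appendix E. Lower Bounds: Proofs of Lemma 6 and Theorem 2

### Proof of Lemma 6

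For $\omega\in\{\pm1\}^d$, let $Q_{\omega,\delta}(i,y)=(1+\delta y\omega_i)/(2d)$, and let $Q_0$ be uniform. If each client $n$ has law $Q_{\omega,\delta_n}$, the excess risk of $z$ is
$$\Big(\sum_np_n\delta_n\Big)\ell(z,\omega),\qquad \ell(z,\omega)=\frac1{2d}\sum_i(1-\omega_iz_i).$$

Call $\omega$ and $\omega'$ *neighbors* if they differ in one coordinate. Suppose $\omega$ is uniform, and the observation laws of any two neighbors are within total variation distance $1/2$. Pairing neighbors gives $\mathbb E\,\omega_iz_i\le1/2$ for every estimator $z$, so
$$\mathbb E\,\ell(z,\omega)\ge1/4.\tag{4}$$
We also use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, and the fact that $1+\chi^2$ multiplies over product measures.

For (a) and (b), form $\lfloor T/\tau\rfloor$ blocks of length $\tau$. They cover at least $T/2$ rounds. Draw an independent uniform $\omega$ for each block. All randomness defining the environment is drawn in advance.

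**(a)** Set $\delta_n=1/(8\sqrt{D_n\tau})$. In each block, client $n$ tosses an independent coin with heads probability $\pi_n$. It is *eligible* if it has had fewer than $\lfloor S_n/2\rfloor$ earlier heads, and *active* if it is eligible and tosses heads. An active client uses $Q_{\omega,\delta_n}$ during the block. At all other times it uses $Q_0$.

Each active block causes at most two changes, so every realization respects the profile. For $S_n\ge2$, Markov's inequality bounds the probability of being ineligible by $(S_n/8)/\lfloor S_n/2\rfloor\le1/2$. Thus client $n$ is active in a given block with probability at least $\pi_n/2$. This also holds for $S_n=0$, since then $\pi_n=0$.

Fix a client, put $m=D_n\tau$, and let $L_\omega$ be the density of $Q_{\omega,\delta_n}^{\otimes m}$ with respect to $Q_0^{\otimes m}$. Then $\mathbb E_0L_\omega L_{\omega'}=(1+\delta_n^2\langle\omega,\omega'\rangle/d)^m$. For neighbors, this gives
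$$\mathbb E_0(L_\omega-L_{\omega'})^2=2\big[(1+\delta_n^2)^m-(1+\delta_n^2-2\delta_n^2/d)^m\big]\le\frac{4m\delta_n^2e^{m\delta_n^2}}d\le\frac1{15d}.$$

Now fix a block. Condition on everything in earlier blocks, and on client $n$ being active. Then $\omega$ is still uniform, and the clients' data are independent given $\omega$. Give the learner all data of the block. For two neighbors, we have the following.

- The data of client $n$ have total variation distance at most $\frac12\sqrt{1/15}$.
- Any other eligible client $n'$ has density $1-\pi_{n'}+\pi_{n'}L_\omega\ge1/2$. Its $\chi^2$ divergence is therefore at most $2\pi_{n'}^2/(15d)$.
- Ineligible clients carry no information.

The overall distance is at most $\frac12\sqrt{1/15}+\frac12\sqrt{e^{2/15}-1}<\frac12$. By (4), the conditional mean of $\ell$ is at least $1/4$.

The excess risk is $\sum_np_n\delta_n\mathbf 1[n\text{ active}]\,\ell(z,\omega)$. Its expectation in each round of the block is thus at least
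$$\sum_np_n\delta_n\cdot\frac{\pi_n}2\cdot\frac14=\frac1{64}\sum_n\pi_n\sqrt{v_n/\tau}.$$
Summing over at least $T/2$ rounds proves (a).

**(b)** Every client uses $Q_{\omega,\delta_n}$ in every block, and keeps its last law afterwards. For neighbors, one sample has $\chi^2=4\delta_n^2/(d(1-\delta_n^2))\le16\delta_n^2/(3d)$. A whole block has $\chi^2\le e^{1/3}-1<1$, so (4) applies.

**(c)** Let client $n$ use $Q_{\omega_t,1}$ in rounds $t\le S_n$ and $Q_0$ afterwards, with a fresh uniform $\omega_t$ in every round. The deployed model is independent of $\omega_t$, so the regret is $\bar S/2$. If instead all clients use one $Q_{\omega,1}$ throughout, the first round costs $1/2$. ∎

### Proof of Theorem 2

Take $d=1$. Part (b) of Lemma 6, with $\tau=T$ and $\delta_n=p_n/(4D_n\sqrt{VT})$, gives $\mathfrak R\ge\sqrt{VT}/32$. Part (c) gives $\mathfrak R\gtrsim1+\bar S$.

Put $\Phi=\|\phi\|_{4/3}$. If $\Phi=0$, Theorem 1 finishes the proof. Otherwise let $q_n^*=(\phi_n/\Phi)^{4/3}$, a probability vector. The choice $q_n=(q_n^*+1/N)/2$ gives $T\Gamma_q\le\sqrt2\,\Phi^2$, so the upper bound follows from Theorem 1.

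For clients with $S_n\ge2$, set $\tau_n=T\sqrt{q_n^*}/S_n\le T/2$. Direct substitution gives
$$q_n^*\Phi=T\sqrt{q_n^*}\sqrt{v_n/\tau_n}=S_n\sqrt{v_n\tau_n}.\tag{5}$$
By the last expression, the sum of $q_n^*\Phi$ over clients with $\tau_n<1$ is at most $\bar S\le2\mathfrak R$.

Group the remaining clients into classes $\mathcal C_k=\{n:2^k\le\tau_n<2^{k+1}\}$. Apply part (a) with $\tau=2^k$, taking $\pi_n=\sqrt{q_n^*}/16$ on $\mathcal C_k$ and $\pi_n=0$ elsewhere. Its conditions hold because $\pi_n=S_n\tau_n/(16T)$ on $\mathcal C_k$. By (5),
$$\mathfrak R\ge2^{-11}\sum_{n\in\mathcal C_k}q_n^*\Phi.$$
If $\Lambda$ classes are nonempty, summing gives $\Phi\le(2+2^{11}\Lambda)\mathfrak R$. In general $\Lambda\le\log_2T$. In the balanced case with equal budgets, $\Lambda\le1$ and $\Phi=\sqrt{ST/D}\,N^{-1/4}$. ∎

## Appendix F. Classification: Proof of Theorem 3

### Lower bound

Place the hard instances on $d$ shattered points. Lemma 6(c) gives $S/2$. Part (b), with $\tau=\lceil T/S\rceil$ and $\delta_n=\frac14\min\{1,\sqrt{d/(ND\tau)}\}$, gives a constant multiple of $\min\{T,\sqrt{dST/(ND)}\}$.

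For $d\le N$, put $\tau^*=(T/S)\sqrt{d/N}$. If $\tau^*\ge1$, use part (a) with $\tau=\lfloor\tau^*\rfloor$ and $\pi_n=\sqrt{d/N}/16$. This gives $2^{-11}\sqrt{ST/D}\,(d/N)^{1/4}$. If $\tau^*<1$, then $\sqrt{ST/D}\,(d/N)^{1/4}=S\sqrt{\tau^*/D}\le S$, which is already covered.

### Upper bound

*The estimator.* Fix $\tau=2^K$, and set
$$\lambda=\sqrt{dD\tau/N},\qquad m_k=D2^k,\qquad \vartheta_k^2=\frac{\ln(2NT)}{m_k}+\frac{\lambda^2}{m_k^2}.$$
At round $t\ge2$, let $\hat F_{n,k}(x)$ be the empirical error of $x$ on the last $2^k$ batches of client $n$, for $0\le k\le\bar K:=\min\{K,\lfloor\log_2(t-1)\rfloor\}$. Let $\hat k_n(x)$ be the largest $k\le\bar K$ such that
$$|\hat F_{n,l}(x)-\hat F_{n,l'}(x)|\le2\vartheta_l\quad\text{for all }l<l'\le k.$$
Deploy a minimizer of $\hat F(x)=\frac1N\sum_n\hat F_{n,\hat k_n(x)}(x)$.

Let $a_n$ be the length of the client's stationary run ending at round $t-1$, and let $\kappa_n=\min\{K,\lfloor\log_2a_n\rfloor\}$. Put $\tilde k_n(x)=\min\{\hat k_n(x),\kappa_n\}$ and $Y_n(x)=\hat F_{n,\tilde k_n(x)}(x)$. Then $Y_n$ depends only on the last $m_{\kappa_n}$ samples, which are i.i.d. Moreover,
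$$|\hat F_{n,\hat k_n(x)}(x)-Y_n(x)|\le2\vartheta_{\kappa_n}\mathbf 1[\kappa_n<\bar K].\tag{6}$$

*An exponential moment.* By Hoeffding [18], the centered average $X$ of $m$ values in $[0,1]$ satisfies $\mathbb Ee^{sX}\le e^{s^2/(8m)}$ and $\Pr(|X|>u)\le2e^{-2mu^2}$. This holds both for i.i.d. sampling and for sampling without replacement.

Fix $x$, and let $\mu$ be the population mean of its loss under either scheme. If $\tilde k_n(x)=k<\kappa_n$, then some pair $(l,k+1)$ with $l\le k$ fails its test. Therefore
$$\Pr(\tilde k_n(x)=k)\le4(k+1)(2NT)^{-2}e^{-2\lambda^2/m_k}.$$
By Cauchy–Schwarz, this event contributes at most $\sqrt{k+1}/(NT)$ to $\mathbb Ee^{\pm\lambda(Y_n(x)-\mu)}$. These contributions sum to at most $1/N$, since $\kappa_n^{3/2}\le2^{\kappa_n}\le T$. Adding the event $\tilde k_n(x)=\kappa_n$,
$$\mathbb Ee^{\pm\lambda(Y_n(x)-\mu)}\le\exp\Big(\frac{\lambda^2}{8m_{\kappa_n}}+\frac1N\Big).\tag{7}$$

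*Uniformity over the class.* Put $\Psi=1+\sum_n\lambda^2/(8m_{\kappa_n})$. Jensen's inequality and (7) give, for every $x$,
$$\Big|\sum_n\big(\mathbb EY_n(x)-F_n^{(t-1)}(x)\big)\Big|\le\Psi/\lambda.$$

Give each client an independent copy of its last $m_{\kappa_n}$ samples, with statistic $Y_n'$. Let $\mu_n(x)$ be the error of $x$ on the pool of real and copied samples. Then
$$\mathbb E\sup_x\Big|\sum_n(Y_n-\mathbb EY_n)\Big|\le\mathbb E\sup_x\Big|\sum_n(Y_n-Y_n')\Big|\le2\,\mathbb E\sup_x\Big|\sum_n(Y_n-\mu_n)\Big|.$$

Condition on the pools. The real samples are then drawn without replacement, independently across clients, so (7) applies. By Sauer's lemma, the class has at most $(2NDT+1)^d$ patterns on the pools. The exponential-moment bound for a finite maximum shows that the last expectation is at most $(\ln2+d\ln(2NDT+1)+\Psi)/\lambda$. Combining with (6),
$$\mathbb E\sup_x|\hat F-F^{(t-1)}|=\tilde O\Big(\frac d{N\lambda}+\frac1N\sum_n\Big[\frac\lambda{m_{\kappa_n}}+\frac{\mathbf 1[\kappa_n<\bar K]}{\sqrt{m_{\kappa_n}}}\Big]\Big).$$

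*Summing over time.* We have $m_{\kappa_n}\ge D\min\{\tau,a_n/2\}$. Also, $\kappa_n<\bar K$ requires a change within the last $\tau$ rounds. Hence
$$\sum_t\frac1{m_{\kappa_n}}\le\frac T{D\tau}+\frac{2(1+S)\ln(eT)}D,\qquad \sum_t\frac{\mathbf 1[\kappa_n<\bar K]}{\sqrt{m_{\kappa_n}}}\lesssim S\sqrt{\frac\tau D}.$$
The excess risk for $F^{(t-1)}$ is at most twice the uniform deviation. The first round and the passage from $F^{(t-1)}$ to $F^{(t)}$ cost at most $1+2S$ in total. Thus
$$R=\tilde O\Big(S+T\sqrt{\frac d{ND\tau}}+S\sqrt{\frac\tau D}\Big(1+\sqrt{\frac dN}\Big)\Big).$$

Choose $\tau$ as the least power of two that is at least $\max\{1,(T/S)\min\{1,\sqrt{d/N}\}\}$. Together with the trivial bound $R\le T$, this gives the stated rate.

To remove knowledge of $S$, apply Lemma 5 with uniform weights over $K=0,\dots,\lceil\log_2T\rceil$. The additive cost is $\tilde O(1+\sqrt{T/(ND)})$, which the stated rate absorbs. ∎
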